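# Sampling from the Sherrington–Kirkpatrick Model with General Disorder up to Criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that simulated annealing samples from the Sherrington–Kirkpatrick model at every $\beta<1$, for every centered, unit-variance coupling distribution with a finite fourth moment. A bounded number of temperatures and $O(N\log(N/\eta))$ Glauber updates give total variation error $\eta$, down to $\eta=e^{-cN}$. The guarantee survives adversarial perturbations of the couplings of small constant operator norm.

## 1 Introduction

For a symmetric matrix $J$ and a vector $h$, let
$$\mu_{J,h}(x)\propto\exp\big(\tfrac12\langle x,Jx\rangle+\langle h,x\rangle\big),\qquad x\in\{\pm1\}^N,$$
and write $\mu_J=\mu_{J,0}$. Fix a random variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$. Let $W$ be symmetric with zero diagonal and independent copies of $\xi/\sqrt N$ above the diagonal. The Sherrington–Kirkpatrick (SK) model with disorder $\xi$ is $\mu_{\beta W}$.

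For Gaussian $\xi$ and $\beta<1$, Du, Huang, Mohanty and Rajaraman [DHMR26] proved that simulated annealing samples this measure to inverse polynomial accuracy, using $O(N)$ temperatures and $O(N^2\log N)$ updates. To our knowledge, every sampling result covering all $\beta<1$ assumes Gaussian couplings. This leaves out even the model with $\xi=\pm1$. We remove the assumption.

By *$(k,n)$-annealing* for $\mu_{J,h}$ we mean the following algorithm. Start from a uniform configuration, and for $j=1,\dots,k$ perform $n$ Glauber (single-site heat-bath) updates for $\mu_{jJ/k,\,jh/k}$.

**Theorem 1.1.** *Let $0\le\beta<1$. There are $\varepsilon,c,C>0$, depending only on $\beta$ and the law of $\xi$, such that the following holds with probability $1-o(1)$ over $W$. For every symmetric $E$ with $\|E\|\le\varepsilon$, every $h$ with $|h|\le\varepsilon\sqrt N$, every $\eta\in[e^{-cN},1]$ and every integer $k\in[C,N^2]$, the output law $\hat\mu$ of $(k,\lceil CN\log(N/\eta)\rceil)$-annealing for $\mu_{\beta W+E,h}$ satisfies*
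$$d_{\rm TV}(\hat\mu,\mu_{\beta W+E,h})\le\eta.$$
*If $\xi$ is bounded or Gaussian, the probability is at least $1-e^{-cN}$ for large $N$.*

Here $E$ and $h$ may depend on $W$. The main theorem of [DHMR26] is the case of Gaussian $\xi$, $E=0$, $h=0$, $k=\Theta(N)$ and $\eta=N^{-a}$. Taking $k$ constant saves a factor of $N$ in the number of updates. Our moment assumption is the Bai–Yin condition for $\|W\|$ to converge almost surely [BY88].

The theorem follows from a functional inequality. Let $\operatorname{Ent}_if$ be the entropy of $f$ in the $i$th spin, conditionally on the others. Say that $\mu$ has *$(C,\vartheta)$-weak entropy factorization* if
$$\operatorname{Ent}_\mu f\le C\sum_{i=1}^N\mathbb E_\mu\operatorname{Ent}_if+\vartheta\|f\|_\infty\qquad\text{for all }f\ge0.$$

**Theorem 1.2.** *Let $0\le\beta<1$. There are $\varepsilon,c,C>0$ such that, with the probability stated in Theorem 1.1, all the measures $\mu_{\beta'W+E,h}$ with $\beta'\in[0,\beta]$, $\|E\|\le\varepsilon$ and $|h|\le\varepsilon\sqrt N$ have $(C,e^{-cN})$-weak entropy factorization.*

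Taking $f=1+e^{-cN/3}g$ with $\|g\|_\infty=1$ gives an $(O(N),e^{-cN/4})$-weak Poincaré inequality in the sense of [DHMR26].

### 1.1 Technical overview

We run stochastic localization for a constant time, and then change its driving matrix so that the interaction is gradually removed. This writes the Gibbs measure as a mixture of product measures. It then suffices to show that the mixing law is exponentially close to a law with a dimension-free log-Sobolev inequality. We never estimate the covariance of a Gibbs measure.

The comparison law comes from a diffusion whose drift solves the Thouless–Anderson–Palmer (TAP) equations. Call a path stable if the TAP Hessian is uniformly positive near this solution. On stable paths the drift is Lipschitz. So is the log-likelihood ratio between the true and TAP-driven processes, by a uniform resolvent estimate. These two facts give the log-Sobolev inequality.

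The main work is to show that both processes are stable outside probability $e^{-cN}$. For the TAP-driven process we use a first moment computation. Replacing the disorder by Gaussians fails for localized test vectors of the Hessian, so we first resample the rows on which the test vector is large. The first moment bound shows that stability has probability $e^{-o(N)}$ in a planted model, and Talagrand's inequality amplifies this to $1-e^{-cN}$.

Unbounded couplings are truncated, and the remainder is absorbed into $E$. For this to work, the admissible size of $E$ must not depend on the truncation level. We track this throughout.

### 1.2 Related work

**Gaussian disorder.** For $\beta<1$, sampling in Wasserstein distance is due to [EMS22, Cel24], and sampling with $o(1)$ total variation error to [LSS26]. Simulated annealing was analyzed in [DHMR26, HLY26], within the weak Poincaré framework of [HMRW24]. OpenAI [Ope26a, Ope26b] reported a spectral gap and cutoff. Those results allow a worst-case start, which ours do not. Li [Li26] treats $\beta>1$ with a field under the de Almeida–Thouless condition.

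**General disorder.** The free energy is universal [CH06], and [Ope26c] reports a common limit of critical stationary autocorrelations for Gaussian and $\pm1$ couplings. For sampling, the arguments we know that are not tied to Gaussian couplings verify a deterministic condition on the matrix. They reach $\beta<1/4$ [EKZ22], $\beta\approx0.295$ [AKV24], and at best slightly beyond $1/2$ [Wan26, BLO26].

**Our techniques.** The closest precedent is the work of Davies, Lee, Sandhu and Shi [DLSS26a, DLSS26b]. For Gaussian disorder and $\beta<1/2$, they control diagonals of squared resolvents, show that the Jarzynski weights of the TAP-driven process are Lipschitz, and deduce a path-space log-Sobolev inequality. Section 3 builds on that idea. The decomposition into product measures follows [BB19, EKZ22].

Weighted Kac–Rice computations for TAP solutions are familiar from [FMM21, HMP24]. Our Gaussian comparison is a version of those in [Cel24] and [DHMR26, Section 5], and the latter also amplifies a probability by isoperimetry. The use of small submatrices at high overlap comes from [BER26]. Exponentially likely TAP stability appears for Gaussian disorder in [Ope26a]. We use none of these SK results as a black box.

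**Organization.** Section 2 reduces the theorems to bounded disorder. Section 3 proves entropy factorization assuming stability. Sections 4 and 5 prove stability of the two processes. Appendix A contains the resolvent estimates.

### 1.3 Future directions

We leave open whether $\vartheta$ can be taken to be zero in Theorem 1.2. This would give worst-case mixing for general disorder.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $\operatorname{avg}$ denotes the normalized trace of a matrix or the average coordinate of a vector, and $\operatorname{diag}X$ is the diagonal part of $X$. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere.

A random symmetric matrix $J$ with zero diagonal is *$(\beta,M,L)$-admissible* if its entries above the diagonal are independent and
$$\mathbb EJ_{ij}=0,\qquad \mathbb EJ_{ij}^2=\beta^2/N,\qquad \mathbb EJ_{ij}^4\le M/N^2,\qquad |J_{ij}|\le L/\sqrt N.$$
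For such matrices, constants $c,C$ may depend on $\beta,M$ but **not on $L$**, whereas $c_L,C_L,O_L$ may also depend on $L$. We take $N$ large in terms of all parameters. A quantity is $o_\alpha(1)$ if, for large $N$, it is bounded by a function of $\alpha$ that does not depend on $L$ and vanishes as $\alpha\to0$.

### 2.2 Simulated annealing

*Proof of Theorem 1.1 from Theorem 1.2.* Suppose $\mu$ has $(C,\vartheta)$-weak entropy factorization, and let $P$ be its Glauber kernel. Convexity and the chain rule for entropy give
$$\operatorname{Ent}(Pf)\le\operatorname{Ent}f-\frac1N\sum_i\mathbb E_\mu\operatorname{Ent}_if\le\Big(1-\frac1{CN}\Big)\operatorname{Ent}f+\frac{\vartheta\|f\|_\infty}{CN}.$$
Since $\|Pf\|_\infty\le\|f\|_\infty$, every probability density $f$ satisfies
$$\operatorname{Ent}(P^nf)\le e^{-n/CN}\log\|f\|_\infty+\vartheta\|f\|_\infty.$$
We may assume $\|W\|\le3$ (see Section 2.3). Then the density of each measure in the schedule with respect to the next is at most $e^{6N/k}$, which is at most $e^{cN/2}$ for $k\ge12/c$. Total variation errors add over the stages. By Pinsker's inequality the final error is at most $k(6Ne^{-n/CN}+e^{-cN/2})^{1/2}$. Adjusting $c$ and $C$ proves the theorem. ∎

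### 2.3 Reduction to bounded disorder

**Theorem 2.1.** *Let $J$ be $(\beta,M,L)$-admissible with $0\le\beta<1$. There is $\varepsilon=\varepsilon(\beta,M)>0$ such that, with probability $1-e^{-c_LN}$, all $\mu_{J+E,h_*}$ with $\|E\|\le\varepsilon$ and $|h_*|\le\varepsilon\sqrt N$ have $(C_L,e^{-cN})$-weak entropy factorization.*

Besides textbook concentration and comparison inequalities [BLM13, Ver18], we use two facts.

**Fact 2.2.** *Let $Y$ be symmetric with independent centered entries bounded by $L/\sqrt N$, and let $Y_0$ be deterministic and symmetric. For fixed $a,z>0$, with probability $1-e^{-c(L,a)N}$,*
$$\lambda_{\max}(Y_0+Y)\le\lambda_{\max}(Y_0+z\,\mathbb EY^2)+z^{-1}+a.$$

The bound on the median follows from [BvH24, Theorem 2.14 in the arXiv version] and Lehner's formula for the free model [Leh99]. The tail is Talagrand's inequality for convex functions. In particular, if the variances are at most $s^2/N$, then $\|Y\|\le2s+a$ with exponentially high probability.

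**Fact 2.3** ([AS94]; see also [FMS24]). *If $F:\mathbb R^d\to\mathbb R$ is $a$-Lipschitz, the standard Gaussian measure reweighted by $e^F$ satisfies $\operatorname{Ent}G\le C(a)\,\mathbb E[|\nabla G|^2/G]$ for positive locally Lipschitz $G$. The constant does not depend on $d$.*

*Proof of Theorem 1.2 from Theorem 2.1.* Let $\xi'$ be $\xi$ clipped at a large level, recentered and normalized to variance one. Let $W'$ be the corresponding matrix. For large clipping levels, $\mathbb E\xi'^4\le M:=2\mathbb E\xi^4$. By compactness, finitely many intervals with centers $\beta_j$ and radii $\varepsilon(\beta_j,M)/10$ cover $[0,\beta]$. Put $\varepsilon=\min_j\varepsilon(\beta_j,M)/3$, which we may assume is at most $1/2$.

Now fix the clipping level so that $\operatorname{Var}(\xi-\xi')\le\varepsilon^2/25$. By [BY88], $\|W-W'\|\to2\operatorname{Var}(\xi-\xi')^{1/2}$, so $\|W-W'\|\le\varepsilon$ with probability $1-o(1)$. For bounded $\xi$ we take $W'=W$. For Gaussian $\xi$, this norm is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians, so the failure probability is exponentially small.

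Fact 2.2 gives $\|W'\|\le5/2$. Hence each $\beta'W+E$ is within $\varepsilon(\beta_j,M)$ of some $\beta_jW'$ in operator norm. Apply Theorem 2.1 to these finitely many matrices. ∎

From now on $J$ is admissible. We set
$$t_0=\frac{(1-\beta)^6}{2000},\qquad\kappa=\frac{1-\beta^2}{10+1/t_0},\qquad\gamma=\frac{(1-\beta^2)\kappa}{10}.$$
We will then choose $T\ge4$ large, $\alpha$ small and $\delta$ small, in that order and depending only on $\beta,M$.

### 2.4 Good disorder

For diagonal $0\preceq V\preceq I$ and $\theta\in[0,1]$, let
$$H=H(V,\theta)=I+\theta^2\beta^2\operatorname{avg}(V)\,V-\theta V^{1/2}JV^{1/2}.$$

**Lemma 2.4.** *With probability $1-e^{-N}$ the following holds. If $\|J\|\le2$, then for all $V,\theta$ with $H\succeq\gamma/5$ and all diagonal $D$ with $\|D\|\le2$,*
$$\|\operatorname{diag}(H^{-1})-I\|_F\le C_L\theta,\qquad\Big\|\operatorname{diag}(H^{-1}DH^{-1})-D-\frac{\theta^2\beta^2\operatorname{avg}(VD)}{1-\theta^2\beta^2\operatorname{avg}(V^2)}V\Big\|_F\le C_L\theta.$$

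The proof is in Appendix A. Let $J^{[\ell]}$ be $J$ with its entries clipped at $\pm\ell/\sqrt N$ and recentered. Put
$$\omega(a)=\inf_{\ell\in\mathbb N}\big\{3\sqrt M/\ell+C\ell\sqrt{a\log(e/a)}\big\},$$
so that $\omega(a)\to0$ as $a\to0$. Fix $\alpha_0>0$ with $\omega(\alpha_0)+4\alpha_0\le1/4$. Let $\Omega$ be the event on which Lemma 2.4 holds and

1. $\|J\|\le2\beta+(1-\beta)^2/4$, and hence $\|J\|\le2$;
2. $\|J-J^{[\ell]}\|\le3\sqrt M/\ell$ for all integers $\ell\ge1$;
3. $\|J_{S\times S}\|\le\omega(a)$ whenever $|S|\le aN$, for $a\in\{\alpha_0,\alpha\}$.

Then $\mathbb P(\Omega)\ge1-e^{-c_LN}$. Items 1 and 2 follow from Fact 2.2, since the entries of $J-J^{[\ell]}$ have variance at most $M/(\ell^2N)$ and vanish for $\ell\ge L$. Item 3 follows from item 2, Hoeffding's inequality for $\langle u,J^{[\ell]}u\rangle$, and a net of sparse unit vectors $u$.

### 2.5 Stochastic localization and the TAP equations

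Fix $J\in\Omega$. For $t\in[0,2T]$, let $\theta_t=\min(1,2-t/T)$ and $\Sigma_t=I-\dot\theta_tJ$. Then $\frac12\preceq\Sigma_t\preceq\frac32$ and $\int_0^{2T}\Sigma_t\,dt=2TI+J$. Draw $x\sim\mu_J$ and an independent Brownian motion $B$. Let $\mathbf P$ be the law of
$$h_t=\int_0^t\Sigma_sx\,ds+\int_0^t\Sigma_s^{1/2}dB_s,\tag{1}$$
and let $\mathbf P_0$ be the law of the noise term alone. If $Z$ is the partition function of $\mu_J$, Girsanov's formula gives
$$\frac{d\mathbf P}{d\mathbf P_0}=Z^{-1}e^{-NT}\prod_i2\cosh(h_{2T,i}).\tag{2}$$

For $m\in(-1,1)^N$ we always write
$$y=\operatorname{artanh}m,\quad q=|m|^2/N,\quad v_i=1-m_i^2,\quad V=\operatorname{diag}(v_i),\quad b=\theta_t^2\beta^2(1-q).$$
The TAP functional, its negative gradient and its negative Hessian are
$$\Phi_t(m)=\sum_i(\log2\cosh y_i-y_im_i)+\tfrac{\theta_t}2\langle m,Jm\rangle+\tfrac N4\theta_t^2\beta^2(1-q)^2,$$
$$\mathcal T_t(m)=y-\theta_tJm+bm,\qquad K_t(m)=V^{-1}+b-\theta_tJ-\tfrac{2\theta_t^2\beta^2}Nmm^\top.$$

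**Lemma 2.5.** *Let $J\in\Omega$.*

*(a) If $t\le T$ and $q\le(1-\beta)^2/12$, then $K_t(m)\succeq(1-\beta)^2/2$.*

*(b) If $1-q\le\alpha_0/25$, then $K_t(m)\succeq1/2$ for all $t$.*

*(c) Suppose $K_t\succeq a>0$ on $\{m'\in(-1,1)^N:|m'-m|<\varrho\}$. Then every $h$ with $|h-\mathcal T_t(m)|<a\varrho$ has a unique preimage in this set, and the preimage is $a^{-1}$-Lipschitz in $h$.*

*Proof.* For (a), use $K_t\succeq1+\beta^2-\|J\|-3q$.

For (b), the set $S=\{i:v_i>1/25\}$ has size at most $\alpha_0N$. Split a unit vector as $z=u+w$ with $u=z_S$. Then
$$\langle z,K_tz\rangle\ge(1-\omega(\alpha_0)-4\alpha_0)|u|^2-4|u||w|+19|w|^2\ge\tfrac12.$$

For (c), minimize the strongly convex function $-\Phi_t-\langle h,\cdot\rangle$ over the closure of the set. Along every ray from $m$, it is increasing near the boundary. On the sphere this follows from strong convexity, and on the faces of the cube from the blow-up of $\operatorname{artanh}$. So the minimizer is interior. Strong convexity gives the remaining claims. ∎

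Call $m$ *$k$-stable* at time $t$ if $K_t(m')\succeq k\gamma$ for all $m'\in(-1,1)^N$ with $|m'-m|<k\delta\sqrt N$. By (a), the origin is $3$-stable at time $0$.

A *lift* of a continuous path $h$ is a continuous path $m$ with $|m_0|<\delta\sqrt N$, $\mathcal T_s(m_s)=h_s$ and $K_s(m_s)\succ0$. Lifts are unique by the inverse function theorem. Let $\Gamma_t$ be the set of paths starting at $0$ that have a $1$-stable lift on $[0,t]$, and let $\Gamma=\Gamma_{2T}$.

Put $\sigma=\sup\{t\le2T:h\in\Gamma_t\}$. Stability is a closed condition, and $y_s=h_s+\theta_sJm_s-bm_s$ is bounded along a lift. So the lift extends to $[0,\sigma]$ and is $1$-stable there. If $\sigma<2T$, then $m_\sigma$ is not $k$-stable for any $k>1$, since otherwise the lift would continue stably.

## 3 Entropy factorization from stable paths

Near a point where $K_t(m)\succ0$, regard $m$ as a function of $t$ and $h=\mathcal T_t(m)$. Define $U_t(h)=\Phi_t(m)+\langle h,m\rangle$. Then $\nabla U_t=m$, $\nabla^2U_t=K_t^{-1}$ and $U_{2T}(h)=\sum_i\log2\cosh h_i$. Set
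$$R_t=\partial_tU_t+\tfrac12\operatorname{Tr}(\Sigma_t\nabla^2U_t)+\tfrac12\langle\nabla U_t,\Sigma_t\nabla U_t\rangle-\tfrac N2.\tag{3}$$
For the exact log-partition function, this expression would vanish.

**Lemma 3.1.** *Let $J\in\Omega$ and $K_t(m)\succeq\gamma$.*

*(a) $|R_t|\le C_L\sqrt N$ and $|\nabla_hR_t|\le C_L$.*

*(b) For $t\le T$, $\det K_t\cdot\prod_iv_i\le\exp\big(\frac N2\beta^2(1-q)^2+C_L\sqrt N\big)$.*

*(c) For $t\le T$, $\sum_i\big|(K_t^{-2})_{ii}-v_i^2/(1-\beta^2\operatorname{avg}V^2)\big|\le C_L\sqrt N$.*

This is also proved in Appendix A.

### 3.1 The TAP-driven process

Let $r=\gamma\delta/3$, and let $d_t(h)$ be the distance from $h$ to $\Gamma_t$ in the norm $\sup_{s\le t}|h_s|$. It is nondecreasing in $t$. If $d_t(h)<3r\sqrt N$, Lemma 2.5(c) shows that $h$ has a lift on $[0,t]$ with $K_s(m_s)\succeq\gamma$. On this open set of paths, $m_t$ is locally $\gamma^{-1}$-Lipschitz and $R_t$ is locally $C_L$-Lipschitz.

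Multiply $m_t$ and $R_t$ by the piecewise linear cutoff that equals $1$ for $d_t\le r\sqrt N$ and $0$ for $d_t\ge2r\sqrt N$. Call the results $\tilde m_t$ and $\tilde R_t$. They are adapted and defined on all paths. Because $|m_t|\le\sqrt N$ and $|R_t|\le C_L\sqrt N$, they are globally Lipschitz, with constants $C$ and $C_L$ respectively.

Let $\mathbf Q_{h_0}$ be the law of the solution to
$$h_t=h_0+\int_0^t\Sigma_s\tilde m_s(h)\,ds+\int_0^t\Sigma_s^{1/2}dB_s,$$
and put $\mathbf Q=\mathbf Q_0$. Since $\Sigma$ is piecewise constant, Grönwall's inequality shows that the solution is a $C$-Lipschitz function of $(h_0,B)$ in the supremum norm. On $\{d_t\le r\sqrt N\}$, its density up to time $t$ relative to the driftless process is
$$\exp\Big(\int_0^t\langle m_s,dh_s\rangle-\tfrac12\int_0^t\langle m_s,\Sigma_sm_s\rangle ds\Big)=\exp\Big(U_t(h_t)-U_0(h_0)-\tfrac{Nt}2-\int_0^tR_s\,ds\Big),\tag{4}$$
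by the formulas of Girsanov and Itô.

**Proposition 3.2.** *With probability $1-e^{-c_LN}$, we have $J\in\Omega$ and*

*(a) with $\mathbf Q$-probability at least $1-e^{-cN}$, the path has a $2$-stable lift on $[0,2T]$;*

*(b) $\mathbf P(\Gamma)\ge1-e^{-cN}$.*

We prove (a) in Section 4 and (b) in Section 5. If $\beta=0$, every path from $0$ is stable, so there we assume $\beta>0$.

### 3.2 Proof of Theorem 2.1

Fix $J$ as in Proposition 3.2, and let $\mu=\mu_{J+E,h_*}$.

**A mixture of product measures.** Put $A=(E+\varepsilon I)^{1/2}$. Draw $x\sim\mu$, set $\phi=Ax+g$ with $g$ standard Gaussian, and set $h_0=h_*+A\phi$. Let $h_t-h_0$ be the right side of (1). Denote the law of $(\phi,h)$ by $\mathsf P$.

Take as reference the law under which $\phi$ is standard Gaussian and $h-h_0\sim\mathbf P_0$. The joint density of $(x,\phi,h)$ is then proportional to $e^{\langle x,h_{2T}\rangle}$, because all quadratic terms in $x$ cancel. Hence
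$$\mu=\int\pi_z\,\rho(dz),$$
where $\pi_z=\mu_{0,z}$ and $\rho$ is the law of $h_{2T}$. Moreover, $\mathsf P$ has density proportional to $e^{U_{2T}(h_{2T})}$.

**The comparison law.** On $\{|\phi|\le3\sqrt N\}$ we have $|h_0|\le6\sqrt{\varepsilon N}$. Define the probability measure
$$\tilde{\mathsf P}(d\phi,dh)\propto\mathbf 1_{|\phi|\le3\sqrt N}\;e^{-|\phi|^2/2+U_0(h_0)}\,d\phi\;\mathbf Q_{h_0}(dh)\,\exp\Big(\int_0^{2T}\tilde R_t\,dt\Big).$$
By (4), $\mathsf P$ and $\tilde{\mathsf P}$ are proportional on $\mathcal G=\{|\phi|\le3\sqrt N,\ d_{2T}(h)\le r\sqrt N\}$.

Both give $\mathcal G$ mass at least $1-e^{-cN}$ once $\varepsilon$ is small in terms of $\beta,M$. For $\mathsf P$, apply Proposition 3.2(b) to $h-h_0$, using $d\mu/d\mu_J\le e^{3\varepsilon N}$. For $\tilde{\mathsf P}$, the solution from $h_0$ stays within $C|h_0|\le r\sqrt N$ of the solution from $0$. Proposition 3.2(a) therefore applies, and the last weight costs only $e^{C_L\sqrt N}$.

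Thus the law $\tilde\rho$ of $h_{2T}$ under $\tilde{\mathsf P}$ satisfies $d_{\rm TV}(\rho,\tilde\rho)\le e^{-cN}$.

**A log-Sobolev inequality.** Before the last weight is applied, $\phi$ and $B$ are independent. The law of $\phi$ is $\frac12$-strongly log-concave, since $\|AK_0^{-1}A\|\le2\varepsilon/\gamma\le1/2$. By Caffarelli's theorem [Caf00], it is a $\sqrt2$-Lipschitz image of a standard Gaussian.

Replace $B$ by its linear interpolation on a grid. In the supremum norm, this is a $\sqrt{2T}$-Lipschitz function of finitely many standard Gaussians. Both $\int\tilde R_t\,dt$ and $h_{2T}$ are then $C_L$-Lipschitz functions of a standard Gaussian vector. Apply Fact 2.3 and refine the grid. By bounded convergence,
$$\operatorname{Ent}_{\tilde\rho}G\le C_L\,\mathbb E_{\tilde\rho}\frac{|\nabla G|^2}G\qquad\text{for }G(z)=\mathbb E_{\pi_z}f,\quad f>0.$$

**Conclusion.** The vector $\nabla G/G$ is the difference between the means of $f\pi_z/G$ and $\pi_z$. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Pinsker's inequality in each coordinate therefore gives $|\nabla G|^2/G\le2\operatorname{Ent}_{\pi_z}f$. With $\tilde\mu=\int\pi_z\,\tilde\rho(dz)$, we obtain
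$$\operatorname{Ent}_{\tilde\mu}f=\mathbb E_{\tilde\rho}\operatorname{Ent}_{\pi_z}f+\operatorname{Ent}_{\tilde\rho}G\le C_L\,\mathbb E_{\tilde\rho}\operatorname{Ent}_{\pi_z}f.$$
By homogeneity assume $\|f\|_\infty=1$. Replacing $(\tilde\mu,\tilde\rho)$ by $(\mu,\rho)$ changes either side by at most $C_Ld_{\rm TV}(\rho,\tilde\rho)^{1/2}$.

Finally, $\mathbb E_\rho\operatorname{Ent}_{\pi_z}f\le\sum_i\mathbb E_\mu\operatorname{Ent}_if$. Indeed, entropy tensorizes under $\pi_z$, and additional conditioning on $z$ decreases an expected conditional entropy. ∎

## 4 Stability of the TAP-driven process

Let $\varphi_t$ be the centered Gaussian density with covariance $tI$, in any dimension. Let $p_\tau(y)=e^{-\tau/2}\cosh(y)\varphi_\tau(y)$, the density of $\pm\tau+\sqrt\tau g$ with a uniform sign. For $t\in[t_0,T]$, call $y\in\mathbb R^N$ *typical* if its empirical law is within $\alpha$ of $p_\tau$ in Wasserstein-2 distance, where
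$$\tau=t+\beta^2q.$$
Under $p_\tau$, integration by parts reads $\mathbb E[F\,y/\tau]=\mathbb E[F'+mF]$, with $m=\tanh y$ and $v=1-m^2$. Apply this to $F=m$, $F=vm$ and $F=vy/\tau$. For typical $y$ and $f:=y/\tau+m$, it follows that, up to errors $o_\alpha(1)$,
$$\operatorname{avg}(ym)=\tau,\qquad\operatorname{avg}(vf^2)=\frac{\operatorname{avg}v}\tau+\operatorname{avg}(v^2),\qquad\operatorname{avg}(f^2)\le4+\frac1{t_0}.\tag{5}$$
Also, $|y_S|\le o_\alpha(1)\sqrt N$ whenever $|S|\le\alpha N$.

### 4.1 The empirical law of the lift

**Lemma 4.1.** *For $J\in\Omega$ and fixed $t\in[t_0,T]$, $\ \mathbf Q(\sigma\ge t,\ y_t\text{ is not typical})\le e^{-cN}$.*

*Proof.* Differentiating (3) in $h$ identifies the drift of $m=\nabla U$. Up to time $\sigma$,
$$dm_s=K_s^{-1}\Sigma_s^{1/2}dB_s+\nabla R_s\,ds.\tag{6}$$
For $s\le T$, define a clock by $\tau_0=0$ and $d\tau_s=(1-\beta^2\operatorname{avg}V^2)^{-1}ds$. For smooth $F(\tau,m)$, Itô's formula and Lemma 3.1(a,c) give
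$$d\operatorname{avg}F(\tau_s,m_s)=\operatorname{avg}\big(\partial_\tau F+\tfrac12v^2\partial_m^2F\big)\,d\tau_s+O_L(N^{-1/2})\,ds+d\mathcal M_s.$$
The martingale $\mathcal M$ has quadratic variation at most $C_F/N$. So the last two terms contribute less than any fixed tolerance, outside probability $e^{-cN}$.

Taking $F=m^2$ shows that $\tau_t$ is close to $t+\beta^2q_t$, because $\tau_t-t=\beta^2\int\operatorname{avg}(V^2)\,d\tau_s$.

Next let $dX=(1-X^2)\,dB$ be the scalar localization process. Started from $0$, $\operatorname{artanh}X_\tau$ has density $p_\tau$. For a polynomial $P$, take $F(\tau,m)=\mathbb E_mP(X_{\tau_*-\tau})$ and stop when the clock reaches $\tau_*$. This function is smooth on $[0,\tau_*]\times[-1,1]$, and its $d\tau_s$ term vanishes. A union bound over a fine grid of $\tau_*$ shows that any fixed number of empirical moments of $m_t$ are close to those of $\tanh y$ under $p_{\tau_t}$.

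It remains to control the tails. We have $y_t=\int_0^tm_s\,ds-bm_t+B_t+Jm_t$, and the first two terms are bounded coordinatewise. By (6), for a fixed unit vector $u$, the process $\langle u,B_t+Jm_t\rangle$ is $O_L(1)$ plus a martingale with quadratic variation at most $C$. A net of sparse vectors now gives, for any fixed $a>0$ and outside probability $e^{-cN}$,
$$|(y_t)_S|^2\le Ca\log(e/a)N\qquad\text{for all }|S|\le aN.$$
Choose $a$ so small that the quantiles outside $[a,1-a]$ contribute at most $\alpha/2$ to the Wasserstein distance. Closeness of sufficiently many moments controls the remaining quantiles, uniformly for $\tau\in[t_0,T+1]$. ∎

### 4.2 The first moment

Fix $t\in[t_0,T]$ and a typical $y$. Define the weight
$$\Lambda(J)=\varphi_t(y+bm-Jm)\,e^{-\langle m,Jm\rangle/2}.$$
Let $J^{\rm G}$ be a GOE matrix with variance $\beta^2/N$ off the diagonal and $2\beta^2/N$ on it. The next lemma is the main comparison with Gaussian disorder.

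**Lemma 4.2.** *There is $c_1>0$, independent of $\alpha$ and $L$, such that for small $\alpha$ and $72\delta^2\le\alpha\gamma^2$, uniformly over typical $y$,*
$$\mathbb E\big[\Lambda(J);\ J\in\Omega,\ m\text{ is not 3-stable}\big]\le e^{-c_1N}\,\mathbb E\Lambda(J^{\rm G}).$$

We first compute the Gaussian side. The factor $e^{-\langle m,J^{\rm G}m\rangle/2}$ has expectation $e^{N\beta^2q^2/4}$ and shifts the mean of $J^{\rm G}$ to $-\beta^2mm^\top/N$. Let $X$ be the centered matrix after this shift. The remaining factor is the likelihood of the observation
$$Xm+\sqrt t\,g=y+\beta^2m,$$
whose left side has covariance $\Xi=\tau I+\beta^2mm^\top/N$. Put $d=\operatorname{avg}(ym)-\tau$, which is $o_\alpha(1)$ by (5). The Sherman–Morrison formula gives
$$\bar u:=\Xi^{-1}(y+\beta^2m)=\frac y\tau-\frac{\beta^2d}{\tau(\tau+\beta^2q)}m,\qquad\langle\bar u,y+\beta^2m\rangle=\frac{|y|^2}\tau+N\beta^2-\frac{N\beta^2d^2}{\tau(\tau+\beta^2q)}.$$
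Since $\det\Xi\ge\tau^N$,
$$\mathbb E\Lambda(J^{\rm G})\le\varphi_\tau(y)\exp\Big(N\Big[\frac{\beta^2q^2}4-\frac{\beta^2}2+o_\alpha(1)\Big]\Big).\tag{7}$$

Let $\mathbb E_*$ be expectation for $J^{\rm G}$ reweighted by $\Lambda$, and let $e=m/|m|$. Gaussian conditioning gives the following description.

* **(G1)** The mean of $J^{\rm G}$ is $\frac{\beta^2}N(\bar um^\top+m\bar u^\top-mm^\top)$.
* **(G2)** The centered matrix has independent blocks. Its $e^\perp\times e^\perp$ block is still GOE. Its $e^\perp\times e$ block has covariance $\frac{\beta^2t}{\tau N}I$, and its corner has variance $O(1/N)$.
* **(G3)** The vector $y+bm-J^{\rm G}m$ has mean $t\bar u$ and covariance $tI-t^2\Xi^{-1}\preceq\frac{2t}{t+2}I$.

*Proof of Proposition 3.2(a).* Fix $t\in[t_0,T]$. Let $\mathcal E_t$ be the event that $\sigma\ge t$, $y_t$ is typical, and $m_t$ is not $3$-stable. Apply (4) and Lemma 3.1(a), and change variables from $h_t$ to $m$ by the area formula:
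$$\mathbf Q(\mathcal E_t)\le e^{C_L\sqrt N}\int\varphi_t(\mathcal T_t(m))\,e^{\Phi_t(m)+\langle\mathcal T_t(m),m\rangle-\Phi_0(0)-Nt/2}\det K_t(m)\,dm.$$
The integral is over points with typical $y$ and $K_t(m)\succeq\gamma$ that are not $3$-stable. Use $\Phi_0(0)=N\log2+N\beta^2/4$, Lemma 3.1(b), and $dm=\prod_iv_i\,dy$. The bound becomes
$$e^{C_L\sqrt N}\int\Lambda(J)\exp\Big(N\Big[\frac{\beta^2(1-q)}2-\frac{\beta^2q^2}4-\frac t2\Big]\Big)\prod_i\cosh y_i\,dy.$$
Lemma 4.2 and (7) now yield
$$\mathbb E[\mathbf 1_\Omega\mathbf Q(\mathcal E_t)]\le e^{-c_1N+o_\alpha(1)N}\int_{\rm typical}\prod_ip_{\tau(y)}(y_i)\,dy.$$
The last integral is at most $CN$. Indeed $|y|^2\le CN$ on its domain, so rounding $\tau(y)$ to a multiple of $1/N$ changes the integrand by a bounded factor.

Take $\alpha$ small, and apply Markov's inequality and Lemma 4.1. With probability $1-e^{-c_LN}$ over $J$,
$$\mathbf Q(\sigma\ge t,\ m_t\text{ is not 3-stable})\le e^{-cN}.\tag{8}$$
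We now cover the three ranges of time. Each statement below holds outside $\mathbf Q$-probability $e^{-cN}$.

*Times $t\le t_0$.* We have $|h_t|\le3\sqrt{t_0N}$. By Lemma 2.5(a,c), the lift exists and has $q\le(1-\beta)^2/48$. It is $3$-stable if $\delta$ is small.

*Times $t\in[t_0,T]$.* Choose a fixed finite grid so fine that $h$ moves by less than $\gamma\delta\sqrt N$ within each cell. If the lift is $3$-stable at a grid point, Lemma 2.5(c) keeps it $2$-stable up to the next one. There (8) restores $3$-stability.

*Times $t\in[T,2T]$.* For large $T$ and small $\alpha$, Lemma 4.1 gives $1-q_T\le\alpha_0/100$. By (6), up to time $\sigma$ the process $q_t$ has drift at least $-C_L/\sqrt N$ and quadratic variation at most $C/N$. So $1-q_t\le\alpha_0/50$ up to time $\sigma$. For small $\delta$, Lemma 2.5(b) makes the lift $3$-stable there, and hence $\sigma=2T$. ∎

### 4.3 Proof of Lemma 4.2

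Put $\tilde V=V+\kappa I$. Let $\mathcal K$ be the set of pairs $(u,w)$ such that $|u|^2+|w|^2=1$, $u$ has at most $\alpha N$ nonzero entries, and $\max_iw_i^2\le2/(\alpha N)$. For two matrices, define
$$Y_{u,w}(J,J')=\langle w,Jw\rangle+2\langle J'u,w\rangle+\tfrac{2\beta^2}N\langle m,w\rangle^2-\langle w,\tilde V^{-1}w\rangle-\beta^2\operatorname{avg}\tilde V.$$

**Step 1: splitting a test vector.** Suppose $J\in\Omega$ and $m$ is not $3$-stable. Then $\langle z,K_t(m')z\rangle<3\gamma$ for some unit $z$ and some $m'$ with $|m'-m|<3\delta\sqrt N$. The set
$$S=\{i:|m_i-m_i'|>\gamma/2\ \text{ or }\ z_i^2>2/(\alpha N)\}$$
has size at most $\alpha N$. Put $u=z_S$, $w=z-u$ and $\lambda=\kappa-3\gamma$.

For $i\notin S$ we have $v_i'\le v_i+\gamma$, and therefore
$$\frac{v_i'}{1-\lambda v_i'}\le v_i'+\lambda+2\kappa^2\le v_i+\kappa.$$
That is, $1/v_i'\ge\lambda+1/(v_i+\kappa)$. For $i\in S$ we use only $1/v_i'\ge\lambda$.

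By item 3 of $\Omega$, $\langle u,Ju\rangle=o_\alpha(1)$. Also $|\langle m,u\rangle|\le\sqrt{\alpha N}$, and replacing $m'$ by $m$ in the other terms of $K_t$ costs $O(\delta)$. Since $\beta^2\operatorname{avg}\tilde V=b+\beta^2\kappa$ and $\lambda-\beta^2\kappa=7\gamma$,
$$3\gamma>\langle z,K_t(m')z\rangle\ge7\gamma-Y_{u,w}(J,J)-o_\alpha(1).$$
Thus $Y_{u,w}(J,J)\ge3\gamma$.

**Step 2: resampling the rows in $S$.** There are $e^{o_\alpha(1)N}$ choices of $S$, so fix one. Take an independent copy $\hat J$ of $J$, and exchange between the two matrices all entries with an index in $S$. This turns $J$ into $J^\circ$ and $\hat J$ into $J'$, which are again independent copies of $J$. For the pair from Step 1,
$$Y_{u,w}(J^\circ,J')=Y_{u,w}(J,J).$$

With probability at least $1/2$, we have $\hat J\in\Omega$ and $|(\hat Jm)_S|^2\le4\alpha N$. In that case
$$|(y+bm-J^\circ m)_S|+|((J-J^\circ)m)_{S^c}|\le o_\alpha(1)\sqrt N,\qquad|\langle m,(J-J^\circ)m\rangle|\le o_\alpha(1)N.$$
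Hence $\Lambda(J)\le e^{o_\alpha(1)N}\Lambda(J^\circ)$. Moreover, $J^\circ$ and $J'$ lie in the set $\Omega'$ of matrices satisfying items 1 and 2 of $\Omega$ with the bounds tripled. The left side of the lemma is therefore at most
$$e^{o_\alpha(1)N}\,\mathbb E\Big[\Lambda(J^\circ);\ J^\circ,J'\in\Omega',\ \sup_{\mathcal K}Y_{u,w}(J^\circ,J')\ge3\gamma\Big].\tag{9}$$
The matrix $J'$ is now independent of the weight.

Call $J'\in\Omega'$ *regular* if, for all $\alpha N$-sparse $u$ with $|u|\le1$,
$$\big|\langle J'u,\tilde VJ'u\rangle-\beta^2\operatorname{avg}(\tilde V)|u|^2\big|\le\gamma/10,\qquad|\langle J'u,\tilde Vf\rangle|\le\gamma\sqrt N/10.$$
For small $\alpha$, the probability that $J'\in\Omega'$ is not regular is at most $e^{-cN}$, with $c$ independent of $\alpha$ and $L$. To see this, replace $J'$ by $J'^{[\ell]}$ for a large $\ell=\ell(\beta,M)$. After normalization, this changes both expressions and their means by $O(\sqrt M/\ell)$.

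For fixed $u$, the first expression is then a quadratic form in independent variables bounded by $2\ell$, with operator norm $O(1/N)$ and rank at most $N$. The second is linear. The Hanson–Wright and Hoeffding inequalities give failure probability $e^{-cN}$, and a net of the sparse vectors has size $e^{o_\alpha(1)N}$.

**Step 3: the Gaussian supremum.** We claim that for regular $J'$,
$$\mathbb E_*\sup_{\mathcal K}Y_{u,w}(J^{\rm G},J')\le\gamma/2.\tag{10}$$
Write $\rho=\langle m,w\rangle/\sqrt N$, and let $w_\perp$ be the projection of $w$ onto $e^\perp$. By (G1),
$$\langle w,(\mathbb E_*J^{\rm G})w\rangle+2\beta^2\rho^2=2\beta^2\rho\langle f,w\rangle/\sqrt N-\beta^2\rho^2+o_\alpha(1).$$

For any vectors $a,a'$ we have $\|aa^\top-a'a'^\top\|_F^2\le2\big||a|a-|a'|a'\big|^2$. The Sudakov–Fernique inequality therefore lets us replace the GOE block in (G2) by $2\beta|w_\perp|\langle g,w_\perp\rangle/\sqrt N$. With $g,g'$ independent standard Gaussian vectors, put
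$$k=J'u+N^{-1/2}\Big(\beta|w_\perp|\,g+\beta\langle e,w\rangle\sqrt{t/\tau}\,g'+\beta^2\rho f\Big).$$
Up to $o_\alpha(1)$, the left side of (10) is at most
$$\mathbb E\sup_{\mathcal K}\big\{2\langle k,w\rangle-\langle w,\tilde V^{-1}w\rangle-\beta^2\rho^2\big\}-\beta^2\operatorname{avg}\tilde V\ \le\ \mathbb E\sup_{\mathcal K}\big\{\langle k,\tilde Vk\rangle-\beta^2\rho^2\big\}-\beta^2\operatorname{avg}\tilde V.$$

Expand $\langle k,\tilde Vk\rangle$. The terms involving only $g,g',f$ concentrate and have bounded coefficients. The cross terms between $J'u$ and $g,g'$ have expected supremum $o_\alpha(1)$, because $u$ is sparse. Regularity handles the other two terms. Also,
$$|u|^2+|w_\perp|^2+\langle e,w\rangle^2t/\tau=1-\beta^2\rho^2/\tau.$$
The bound is therefore at most
$$\sup_{|\rho|\le1}\beta^2\rho^2\Big[\beta^2\Big(\operatorname{avg}((v+\kappa)f^2)-\frac{\operatorname{avg}\tilde V}\tau\Big)-1\Big]+\frac{3\gamma}{10}+o_\alpha(1).$$
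By (5) and the choice of $\kappa$, the bracket is at most $\beta^2(2-\beta^2)-1+o_\alpha(1)\le o_\alpha(1)$. This proves (10).

**Step 4: replacing $J^\circ$ by $J^{\rm G}$.** Choose a net of $\mathcal K$ of size $e^{CN}$ that approximates the supremum in (9) within $\gamma$ on $\Omega'\times\Omega'$. Define
$$\tilde Y=\frac1{C'N}\log\sum_{\rm net}e^{C'NY_{u,w}},$$
with $C'$ so large that $\tilde Y\le\sup_{\mathcal K}Y_{u,w}+\gamma/2$. On the event in (9), $\tilde Y\ge2\gamma$.

Let $\psi$ be smooth and even, with $\psi(0)=0$ and $0\le\psi''\le1$, where $\psi''$ has compact support and equals $1$ on $[-1/\alpha,1/\alpha]$. Define $\hat\Lambda$ by replacing each factor $e^{-s^2/2t}$ of $\varphi_t$ in $\Lambda$ by $e^{-\psi(s)/t}$. Then
$$\Lambda\le\hat\Lambda\le\Lambda\,e^{\Delta^2/2t},\qquad\Delta=\operatorname{dist}\big(y+bm-Jm,\ [-1/\alpha,1/\alpha]^N\big).$$

Fix $J'$ and $a\in[0,1]$, and consider $F=\hat\Lambda\,e^{aN(\tilde Y-2\gamma)}$ as a function of one entry $s$ of the first matrix. The first three derivatives of $\log F$ are bounded by a constant $C_\alpha$. This holds because $\psi',\psi'',\psi'''$ are bounded, $|m_i|\le1$, and $N|w_iw_j|\le2/\alpha$. Consequently $|F^{(j)}(s)|\le C_\alpha F(0)e^{C_\alpha|s|}$ for $j\le3$.

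By Taylor's formula, replacing one off-diagonal entry by its Gaussian counterpart multiplies $\mathbb EF$ by $1+O_{L,\alpha}(N^{-3/2})$. Inserting a diagonal entry multiplies it by $1+O_\alpha(1/N)$. Hence
$$\mathbb E\big[\Lambda(J^\circ)e^{aN(\tilde Y-2\gamma)}\big]\le e^{O_{L,\alpha}(\sqrt N)}\,\mathbb E\Lambda(J^{\rm G})\cdot\mathbb E_*\big[e^{\Delta^2/2t}e^{aN(\tilde Y-2\gamma)}\big].\tag{11}$$

Let $p=1+t_0/4$, with conjugate exponent $p'$. Typicality and (G3) give $\mathbb E_*\Delta\le o_\alpha(1)\sqrt N$. Since $p<(t+2)/2$, Gaussian concentration and the covariance bound in (G3) give $\mathbb E_*e^{p\Delta^2/2t}\le e^{o_\alpha(1)N}$.

The function $\tilde Y$ is $1$-Lipschitz in the Frobenius norm. For regular $J'$, (10) gives $\mathbb E_*\tilde Y\le\gamma$, so
$$\big(\mathbb E_*e^{p'aN(\tilde Y-2\gamma)}\big)^{1/p'}\le e^{-a\gamma N+p'a^2N}.$$
Take $a=\gamma/2p'$ and apply Hölder's inequality in (11). The regular $J'$ contribute at most $e^{-\gamma^2N/4p'+o_\alpha(1)N}\,\mathbb E\Lambda(J^{\rm G})$ to (9).

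For the other $J'\in\Omega'$, use (11) with $a=0$ and the probability bound from Step 2. Neither exponential gain depends on $\alpha$ or $L$, so the lemma follows. ∎

## 5 Stability of the true localization process

We prove Proposition 3.2(b). For $x\in\{\pm1\}^N$, let $\mathbb P_x$ be the following planted law of $(J,h|_{[0,T]})$. The law of $J$ is reweighted by $e^{\langle x,Jx\rangle/2}$, and independently $h_t=tx+B_t$. The entries of $J$ remain independent.

Uniformly in $x$, we have $\mathbb Ee^{\langle x,Jx\rangle/2}=e^{N\beta^2/4+O_L(\sqrt N)}$. So every event $\mathcal E\subseteq\{J\in\Omega\}$ satisfies
$$\mathbb E[Z\,\mathbf P(\mathcal E)]=e^{N\beta^2/4+O_L(\sqrt N)}\sum_x\mathbb P_x(\mathcal E).\tag{12}$$
Consider the events
$$\mathcal A=\{J\in\Omega,\ h\text{ has a 2-stable lift on }[0,T]\},\qquad\mathcal B=\{J\in\Omega,\ h\notin\Gamma_T\}.$$

**Lemma 5.1.** *There is $c_2>0$, independent of $x$ and $L$, such that $\mathbb P_x(\mathcal A)\ge e^{-c_2N}$ implies $\mathbb P_x(\mathcal B)\le e^{-c_2N}$.*

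*Proof.* Put $s=\gamma\delta^2/100$ and $\ell=\lceil6\sqrt M/s\rceil$. For a path $h'$, let $\mathcal A_{h'}=\{J':(J',h')\in\mathcal A\}$. The set $\mathcal H$ of paths with $\mathbb P_x(\mathcal A_{h'})\ge\frac12e^{-c_2N}$ has probability at least $\frac12e^{-c_2N}$.

For small $c_2$, Gaussian isoperimetry places $h$ within $s\sqrt N$ of some $h'\in\mathcal H$ in the supremum norm, outside probability $e^{-2c_2N}$. Fix such $h,h'$.

Talagrand's convex distance inequality [Tal95] says that $\mathbb P(A)\,\mathbb P(d_{\rm conv}(\cdot,A)\ge u)\le e^{-u^2/4}$ on any product space. Thus, outside probability $e^{-2c_2N}$, the convex distance from $J$ to $\mathcal A_{h'}$ is below $s\sqrt N/\ell$. This means that for any weights $a_{ij}\ge0$ of Euclidean norm at most $2$, some $J'\in\mathcal A_{h'}$ satisfies
$$\sum_{i<j}a_{ij}\mathbf 1\{J_{ij}\ne J'_{ij}\}\le2s\sqrt N/\ell.\tag{13}$$
We show that this rules out $(J,h)\in\mathcal B$.

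Suppose otherwise, and let $m$ be the lift on $[0,\sigma]$, where $\sigma<T$. Since $m_\sigma$ is not $\frac32$-stable, there are a unit vector $z$ and a point $m''$ with
$$|m''-m_\sigma|<\tfrac32\delta\sqrt N,\qquad\langle z,K^J(m'')z\rangle<\tfrac32\gamma.$$
Superscripts indicate the disorder. Apply (13) with $a_{ij}=|z_iz_j|+1/N$. Both $J$ and $J'$ satisfy item 2 of $\Omega$, so
$$J-J'=X+X',\qquad X=J^{[\ell]}-J'^{[\ell]},\qquad\sum_{i,j}a_{ij}|X_{ij}|\le8s,\qquad\|X'\|\le s.$$

Let $m'$ be the $2$-stable lift of $h'$ for $J'$. As long as $|m_t-m'_t|<2\delta\sqrt N$,
$$2\gamma|m_t-m_t'|^2\le\big\langle m_t-m_t',\mathcal T^{J'}(m_t)-\mathcal T^{J'}(m_t')\big\rangle=\big\langle m_t-m_t',\,h_t-h_t'+(J-J')m_t\big\rangle\le20sN.$$
Both lifts start at $0$, so continuity gives $|m_t-m_t'|<\frac12\delta\sqrt N$ for all $t\le\sigma$. Hence $m''$ is within $2\delta\sqrt N$ of $m'_\sigma$, and
$$\langle z,K^J(m'')z\rangle\ge2\gamma-|\langle z,(J-J')z\rangle|\ge2\gamma-9s>\tfrac32\gamma.$$
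This is a contradiction. ∎

*Proof of Proposition 3.2(b).* By (2) and (4), on $\Gamma$ we have $Z\,d\mathbf P/d\mathbf Q=\exp(\Phi_0(0)+\int R_t\,dt)$. Part (a) of the proposition thus gives, with probability $1-e^{-c_LN}$,
$$Z\ge Z\,\mathbf P(\mathcal A)\ge2^Ne^{N\beta^2/4-C_L\sqrt N}.\tag{14}$$
By (12), at least a fraction $e^{-C_L\sqrt N}$ of all $x'$ satisfy $\mathbb P_{x'}(\mathcal A)\ge e^{-C_L\sqrt N}$. Fix $a>0$. By concentration on the cube, all but a fraction $e^{-c(a)N}$ of all $x$ lie within Hamming distance $aN$ of such an $x'$.

For such a pair, the planted laws differ in at most $aN^2$ entries. Each contributes a factor $1+4\beta^2/N+O_L(N^{-3/2})$ to $\mathbb E_x(d\mathbb P_{x'}/d\mathbb P_x)^2$. The path contributes at most $e^{4TaN}$. By Cauchy–Schwarz,
$$\mathbb P_x(\mathcal A)\ge\mathbb P_{x'}(\mathcal A)^2e^{-(5+4T)aN}\ge e^{-c_2N}$$
if $a=c_2/(6+4T)$. Lemma 5.1 and (12) now give $\mathbb E[Z\,\mathbf P(\mathcal B)]\le2^Ne^{N\beta^2/4-cN}$. Together with (14) and Markov's inequality, this shows that $\mathbf P(\Gamma_T)\ge1-e^{-cN}$ with probability $1-e^{-c_LN}$.

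Finally, outside probability $e^{-cN}$, the noise in (1) has norm at most $3\sqrt{TN}$ at all times. For $t\in[T,2T]$, every solution of $\mathcal T_t(m)=h_t$ then satisfies $|y-tx|\le(5+3\sqrt T)\sqrt N$. Hence $1-q=O(1/T)$, with an absolute constant. For large $T$ and small $\delta$, Lemma 2.5(b) makes every such solution $3$-stable. So the lift continues stably to time $2T$. ∎

## Appendix A. Resolvent estimates

### A.1 Proof of Lemma 2.4

**Fixed parameters.** Fix $V,\theta,D$, and put $b=\theta^2\beta^2\operatorname{avg}V$. The case $\beta=0$ is trivial. Otherwise apply Fact 2.2 to $-H$ with $z=1/\beta$. Since $\mathbb E(\theta V^{1/2}JV^{1/2})^2\preceq bV$, it gives $H\succeq(1-\beta)^2/2$ with exponentially high probability. So the event $\mathcal E=\{\|J\|\le2,\ H\succeq\gamma/5\}$ has probability $1-e^{-c_LN}$.

Work on $\mathcal E$, and put $p_i=(H^{-1})_{ii}$. Let $H_{(i)}$ be the minor without index $i$, and $J_i$ the $i$th row of $J$. The $i$th column of $H^{-1}$ is $p_i(e_i+\theta\sqrt{v_i}\,H_{(i)}^{-1}V^{1/2}J_i)$. With the Schur complement formula, this gives
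$$p_i^{-1}=1-\theta^2v_i(\beta^2\Delta+\epsilon_i),\qquad\Delta=\operatorname{avg}(v(p-1)),\tag{15}$$
$$(H^{-1}DH^{-1})_{ii}=p_i^2\big(D_{ii}+\theta^2v_i(\beta^2w_D+\epsilon_i^D)\big),\qquad w_D=\operatorname{avg}(VH^{-1}DH^{-1}).\tag{16}$$
Each error is a centered quadratic form in $J_i$, plus an $O(1/N)$ term from restoring index $i$ in a trace. The matrix of the form is independent of $J_i$, and it is bounded on $\{H_{(i)}\succeq\gamma/5\}\supseteq\mathcal E$. So each error has second moment at most $C_L/N$ on $\mathcal E$.

Let $\bar\epsilon$ be the root mean square of all the errors $\epsilon_i,\epsilon_i^D,\epsilon_i^V$. Take $D=V$ in (16), multiply by $\theta^2\beta^2v_i$ and average. With $a=\theta^2\beta^2\operatorname{avg}(p^2v^2)$ and $w=\theta^2\beta^2w_V\ge0$, we get $w=a(1+w)+O(\bar\epsilon)$. Hence $a\le1+C\bar\epsilon$.

By (15), $p_i-1=\theta^2p_iv_i(\beta^2\Delta+\epsilon_i)$, so
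$$\Delta=\theta^2\beta^2\operatorname{avg}(pv^2)\,\Delta+O(\bar\epsilon).$$
The coefficient is at most $\beta\sqrt a\le\beta+C\bar\epsilon$, and $\Delta$ is bounded. Therefore $|\Delta|\le C\bar\epsilon$ and $|p-1|\le C\theta^2\sqrt N\bar\epsilon$.

Averaging (16) against $v_i$ now gives $w_D=\operatorname{avg}(VD)/(1-\theta^2\beta^2\operatorname{avg}V^2)+O(\bar\epsilon)$. Thus both norms in the lemma have expectation at most $C_L\theta^2$ on $\mathcal E$.

**Uniformity.** Choose smooth compactly supported functions with $\chi(s)=s$ on $[-2,2]$ and $g(s)=1/s$ on $[\gamma/5,4]$. For diagonal $D_0,D_1,D$ of norm at most $2$, put $\tilde H=D_0-\theta D_1\chi(J)D_1$. Let $\Psi$ be either of
$$\theta^{-1}\big[g(\tilde H)-g(D_0)\big],\qquad\theta^{-1}\big[g(\tilde H)Dg(\tilde H)-g(D_0)Dg(D_0)\big].$$
Each is an average of $\theta$-derivatives, so it is bounded and smooth down to $\theta=0$.

For $|u|\le1$, set $F_\pi(J)=\sum_iu_i\Psi_{ii}$, where $\pi=(u,D_0,D_1,D,\theta)$. Measure $u$ in the Euclidean norm and the other parameters in the supremum norm. The parameter set has covering number at most $(C/s)^{5N}$ at scale $s$.

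Let $\dot F$ be the derivative of $F_\pi$ in a parameter direction of norm one. For a pair $e=\{i,j\}$, let $E_e=e_ie_j^\top+e_je_i^\top$. Write $g$ and $\chi$ as Fourier integrals, and differentiate the matrix exponentials by Duhamel's formula. For $1\le k\le3$, this expresses $\partial_e^k\dot F$ as an integral of terms
$$\operatorname{Tr}(X_1E_e\cdots X_kE_e),\qquad\|X_1\|_F\le1,\quad\|X_2\|,\dots,\|X_k\|\le1.$$
The integrating measure has bounded mass, and neither it nor the $X_j$ depend on $e$. The factor $X_1$ is the one containing $\operatorname{diag}(u)$.

Each term is at most $C\sum_{i',j'\in e}|(X_1)_{i'j'}|$, and for $k=1$ only off-diagonal entries occur. Hence, for every $J$,
$$\sum_e|\partial_e\dot F|^2\le C,\qquad\sum_e|\partial_e^2\dot F|^2\le CN,\qquad|\partial_e^3\dot F|\le C.$$
By Taylor's formula, the squared oscillations of $\dot F$ in the individual entries sum to at most $C_L/N$.

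By [BLM13, Theorem 6.7], the centered process $F_\pi-\mathbb EF_\pi$ therefore has subgaussian increments with parameter $C_LN^{-1/2}\operatorname{dist}(\pi,\pi')$. The tail form of Dudley's inequality [Ver18, Theorem 8.1.6] gives, with probability $1-e^{-N}$,
$$\sup\|\operatorname{diag}\Psi-\mathbb E\operatorname{diag}\Psi\|_F\le C_L.$$

Specialize to $D_0=I+bV$ and $D_1=V^{1/2}$. Whenever $\|J\|\le2$ and $H\succeq\gamma/5$, we have $g(\tilde H)=H^{-1}$. The fixed-parameter bound identifies the expectations within $C_L\theta$, since $\mathcal E^c$ contributes at most $C\theta\sqrt Ne^{-c_LN}$. This proves the lemma. ∎

### A.2 Proof of Lemma 3.1

Write $K=K_t(m)$, $\theta=\theta_t$ and
$$G=(V^{-1}+b-\theta J)^{-1}=V^{1/2}H^{-1}V^{1/2}.$$
The bounds $K\succeq\gamma$ and $K\succeq V^{-1}-4$ imply $K\succeq\frac\gamma5V^{-1}$. Hence $H\succeq\gamma/5$, and Lemma 2.4 applies.

The matrices $V^{-1}G$ and $V^{-1}K^{-1}$ are bounded. Since $dm=K^{-1}dh$, the vector $(\log v_i)_i$ has bounded derivative in $h$. So do $G$ and $K^{-1}$, in operator norm.

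For (a), use $\theta\operatorname{Tr}(JG)=\operatorname{Tr}[(I+bV)(H^{-1}-I)]+b\operatorname{Tr}V$ in (3). This gives
$$2R_t=\frac{2\theta^2\beta^2}N\langle Gm,\Sigma_tK^{-1}m\rangle+\operatorname{Tr}[V(H^{-1}-I)]-\frac{\dot\theta}\theta\operatorname{Tr}[(I+bV)(H^{-1}-I)].$$
The first term and its gradient are bounded. The two traces have the form $\operatorname{Tr}[D(H^{-1}-I)]$ with $D\in\{V,I+bV\}$, and they are $O_L(\theta\sqrt N)$ by Lemma 2.4.

Differentiate such a trace in $(\log v_i)_i$. The part of the gradient coming from $D$ has norm $O_L(\theta)$, by the first estimate of Lemma 2.4. With $D$ held fixed, differentiating $\operatorname{Tr}(DV^{-1}G)$ gives the $i$th coordinate
$$(H^{-1}DH^{-1})_{ii}-D_{ii}(H^{-1})_{ii}-\theta^2\beta^2v_i\operatorname{avg}(VH^{-1}DH^{-1}).$$
The leading terms from Lemma 2.4 cancel here, leaving a vector of norm $O_L(\theta)$. This proves (a).

For (b), note that $\det K\cdot\prod_iv_i\le\det H(V,1)$. Keep $b=\beta^2(1-q)$ fixed. For $s\in[0,1]$,
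$$H_s:=H(V,s)=sH_1+(1-s)(I-sbV)\succeq\gamma/5.$$
By Lemma 2.4,
$$\frac d{ds}\log\det H_s=sb\operatorname{Tr}(VH_s^{-1})-\frac1s\operatorname{Tr}(H_s^{-1}-I)=sN\beta^2(1-q)^2+O_L(\sqrt N).$$
Integrating over $s$ proves (b).

For (c), the matrix $K^{-2}-G^2$ has bounded norm and rank at most $2$. Also $(G^2)_{ii}=v_i(H^{-1}VH^{-1})_{ii}$. Apply Lemma 2.4 with $D=V$. ∎

## References

[AKV24] N. Anari, F. Koehler, T.-D. Vuong. Trickle-down in localization schemes and applications. STOC 2024.

[AS94] S. Aida, I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. J. Funct. Anal., 1994.

[BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

[BER26] A. Bandeira, A. El Alaoui, A. Rödder. arXiv:2607.06813.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

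[BLO26] M. Boban, A. Li, S. Oveis Gharan. arXiv:2609.13138.

[BvH24] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. GAFA, 2024. arXiv:2201.05142.

[BY88] Z. D. Bai, Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. Ann. Probab., 1988.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[Cel24] M. Celentano. Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy. Ann. Probab., 2024.

[CH06] P. Carmona, Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. Ann. Inst. H. Poincaré, 2006.

[DHMR26] H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.

[DLSS26a, DLSS26b] E. Davies, H. Lee, J. S. Sandhu, J. Shi. arXiv:2605.03718 and arXiv:2607.08160.

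[EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap. Probab. Theory Related Fields, 2022.

[EMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS 2022.

[FMM21] Z. Fan, S. Mei, A. Montanari. TAP free energy, spin glasses and variational inference. Ann. Probab., 2021.

[FMS24] M. Fathi, D. Mikulincer, Y. Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786.

[HLY26] Z. Hou, J. Liu, Y. Yu. arXiv:2610.09882.

[HMP24] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. 2024.

[HMRW24] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. 2024.

[Leh99] F. Lehner. Computing norms of free operators with matrix coefficients. Amer. J. Math., 1999.

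[Li26] Z. Li. arXiv:2610.08199.

[LSS26] H. Lee, J. S. Sandhu, J. Shi. arXiv:2609.30590.

[Ope26a, Ope26b, Ope26c] OpenAI. A spectral gap throughout the high-temperature Sherrington–Kirkpatrick phase; Cutoff throughout the high-temperature Sherrington–Kirkpatrick phase; Functional universality of critical SK autocorrelations. Preprints, github.com/openai/math, 2026.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[Wan26] S. Wang. arXiv:2608.22159.
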